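# Behind Piecewise Linear Encoding, a Rotation-Invariant Learner That Matches CART Can Learn Every Decision Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise Linear Encoding (PLE) breaks the rotational invariance of neural networks, which is a common explanation for its success on tabular data. We show that a computational barrier survives it. Our lower bounds apply to any rotation-invariant learner placed behind PLE with equal bin counts, even with label-dependent interior knots. They also apply behind frozen encoders of locally bounded interaction order, including all continuous per-feature maps and all ReLU networks.

First, an efficient pipeline of this kind that succeeds on the noiseless tables learned by greedy CART would PAC-learn *all* decision trees (non-uniformly, for general encoders). For PLE, this contradicts subexponential hardness of Learning With Errors. Second, fix $k\ge3$ and assume that noisy $k$-XOR is hard. There are tables with $d$ columns on which depth-$k$ CART needs $O(\log d)$ samples, while efficient pipelines with PLE or a continuous per-feature encoder need more than $d^{k/2-\delta}$, for every $\delta>0$. Third, the exponent $k/2$ is attained with population-quantile PLE. Without an encoder it is at least $(2^k-1)/2$, assuming XOR hardness at that arity.

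## 1 Introduction

Decision trees use the coordinate axes of a table. A fully connected network trained by SGD from Gaussian initialization cannot, because rotating its inputs leaves the law of its predictions unchanged. Ng [1] proved that such learners can need $\Omega(d)$ samples to find one relevant feature among $d$. Grinsztajn et al. [2] connected this to the advantage of trees on tabular data, and to the benefit of numerical embeddings such as PLE [3]. In their work on LassoFlexNet, Lui et al. [4] prove that PLE does break the invariance.

This leaves open whether breaking the invariance in this way lets a network keep up with a tree. Ng's bound cannot decide the matter, since most tables have far more rows than columns. We study this data-rich regime and ask about computation. Our contributions are:

1. **Matching CART Is as Hard as Learning All Trees.** For PLE with equal bin counts and for frozen encoders of bounded order, we turn any tree-learning problem into a noiseless table that CART solves. To an invariant learner, the table is no easier than the original problem (Theorem 5.1).
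2. **Arbitrary Polynomial Gaps at Constant Depth.** For fixed $k\ge3$, depth-$k$ CART can succeed with $O(\log d)$ samples where efficient invariant learners behind PLE need nearly $d^{k/2}$, assuming noisy XOR is hard (Theorem 5.3). For noisy gradient descent we obtain an unconditional bound (Corollary 5.4).
3. **What PLE Does Provide.** With population-quantile PLE, an efficient invariant learner attains the exponent $k/2$ on every bounded distribution. On raw inputs the exponent is conditionally exponential in $k$ (Theorem 5.5 and Proposition 5.6).

The lower bounds concern worst-case tables. They do not cover Adam, trained per-feature embeddings or Lasso gates, none of which is rotation invariant.

## 2 Related Work

**Statistical Costs of Invariance.** Warmuth, Kotłowski and Amid [5] prove linear lower bounds using Hadamard rows with random signs, a device we borrow. Li, Zhang and Arora [6] obtain $\Omega(d^2)$ for a dense quadratic target. The papers [7, 8] treat noisy sparse targets. These bounds for general invariant learners are statistical and concern unencoded inputs.

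**Computational Costs of Invariance.** The closest work is by Shamir [9] and by Abbe and Boix-Adserà [10], who combine symmetry of the learner with cryptographic assumptions. Shamir needs invariance under general linear maps. The SGD hardness result in [10] concerns the sum of all inputs modulo 8. Our targets are learned by greedy trees, and our bounds survive encoders that destroy the input symmetry.

**Hardness and Algorithms.** Vardi [11] derives hardness of learning trees from subexponential Learning With Errors (LWE). That hardness affects CART too, so by itself it separates nothing. Using random constraints as examples follows [12, 13]. Making a parity visible by mixing in biased rows follows [14]. Our upper bound adapts XOR refutation: it uses the Cauchy–Schwarz step of [15], works on arbitrary designs in the spirit of [16], and uses a non-diagonal form of the reweighting in [17].

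**Table 1.** Samples for fixed depth $k\ge3$ and small fixed error. Lower bounds are conditional on XOR hardness.

| Learner | Tables | Samples |
|---|---|---|
| CART | Theorem 5.3 | $O(\log d)$ |
| Efficient invariant, standard PLE or frozen continuous per-feature map | Theorem 5.3 | $>d^{k/2-\delta}$ |
| Efficient invariant, frozen ReLU encoder | Theorem 5.3 | $>d^{k/4-\delta}$ |
| Efficient invariant, no encoder | Proposition 5.6 | $>d^{(2^k-1)/2-\delta}$ |
| Our invariant learner, population-quantile PLE | all bounded | $O(d^{k/2}\log d)$ |

## 3 Design Principles for Hard Tables

A separating table must show a secret to CART and hide it from every invariant learner. We use three mechanisms.

- **Steering.** *Main rows* carry a hard problem. *Hint rows* make the correct columns win the greedy comparisons. CART transfers this information to the main rows because it knows which entries share a column.
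- **Hiding.** An invariant learner sees only inner products. We arrange that changing the secret acts on each *pair* of rows as a column permutation. The permutation depends on the pair, so the table changes while its Gram matrix does not.
- **Symmetrization.** Hiding needs a kernel that respects these permutations. A Borsuk–Ulam type theorem supplies column values on which an asymmetric encoder does so exactly.

## 4 Setting

### 4.1 Preliminaries: Pipelines and CART

An *encoder* is a map $\Phi:\mathbb R^d\to\mathbb R^D$, with kernel $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$. A randomized learner with predictions in $[-1,1]$ is *invariant* if applying one orthogonal map to its training inputs and its query preserves the law of the prediction. A *pipeline* is an encoder followed by an invariant learner.

Two lists of vectors with the same Gram matrix differ by an orthogonal map. The law of a pipeline's prediction therefore depends only on the training labels and on the Gram matrix of the encoded training rows and query.

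A *table* is a distribution of labeled rows $(x,y)$ with $|y|\le1$. The *excess risk* is $\mathbb E(\hat y-\mathbb E[y\mid x])^2$, averaged over the $n$ samples, the query and the learner's randomness.

A family of pipelines is *efficient* if, whenever each column is restricted to two fixed values, its prediction can be sampled, up to negligible error, by a randomized circuit of size polynomial in the input length. The two values may be built into the circuit.

CART [18] splits each node at the column and threshold that most reduce the empirical squared error, breaks ties arbitrarily, and predicts leaf means.

### 4.2 Encoders

Given knots $b_0<\dots<b_T$, PLE maps a value $x$ to the $T$ numbers $(x-b_{t-1})/(b_t-b_{t-1})$, each clipped to $[0,1]$. We call PLE *standard* if all columns have the same number $T$ of bins and the outer knots are the ends of each column's range. The interior knots may depend on the data and labels.

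**Definition 4.1.** An encoder is *symmetric* if its kernel on $\{\pm1\}^d$ is unchanged when the columns of both rows are permuted in the same way. A frozen encoder has *order $q\ge1$* if, for $x,x'$ in some open box, $K$ is continuous and has the form
$$K(x,x')=\sum_{|S|\le q}K_S(x_S,x'_S).$$

Standard PLE is symmetric: on a $\pm1$ column it outputs all zeros or all ones, whatever the interior knots. Concatenating continuous per-feature maps, possibly all different, gives order 1. Polynomial encoders of degree $p$ have order $2p$.

A continuous per-feature encoder followed by any finite ReLU network has order 2. Indeed, shrinking the box once per neuron makes each preactivation positive, negative or identically zero, and the network is then affine in the per-feature codes.

## 5 Theoretical Analysis of the Cost of Invariance

**(1) Matching a Greedy Tree.** Our main theorem is an unconditional reduction (proof in Appendices A and B).

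**Theorem 5.1 (Matching CART Learns All Trees).** *Fix $q$. There is a polynomial $d(s)$ with the following property. Let $s\ge2$ and $d\ge d(s)$, and let $\Phi$ be an encoder on $\mathbb R^d$ that is symmetric or has order $q$. There is a family $\mathcal P$ of tables, all using the same two values in each column, such that:*

*(a) Each table is labeled without noise by a regression tree with at most $8s^2$ leaves. CART, grown until its leaves are pure, reaches excess risk $\varepsilon$ from $\mathrm{poly}(s,1/\varepsilon)$ samples.*

*(b) Suppose a pipeline with encoder $\Phi$ reaches excess risk $\varepsilon$ from $n$ samples on every table in $\mathcal P$. Then all Boolean decision trees with $s$ variables and at most $s$ leaves can be learned, under every distribution, from $n$ examples with expected error $\mathrm{poly}(s)\,\varepsilon$.*

*A prediction in (b) takes one pipeline call and $\mathrm{poly}(n,d)$ other operations, given advice that depends only on $\Phi$ and $s$. Symmetric encoders need no advice.*

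Vardi [11, Corollary 3.1] shows that his subexponential LWE assumptions rule out polynomial-time improper PAC learning of these trees. Under those assumptions, **no polynomial-time invariant learner behind standard PLE matches CART with polynomially many samples.** For efficient pipelines with encoders of fixed order, the same conclusion holds unless polynomial-size circuits can PAC-learn decision trees.

**(2) Trees of Constant Depth.** A noisy $k$-XOR equation on a secret sign vector $\omega$ consists of $k$ random distinct indices and the product of those entries, flipped with probability $\eta$. Put $\rho=1-2\eta$.

**Assumption 5.2 (Noisy $k$-XOR).** For the given $k\ge3$ and $\eta\in(0,1/2)$, and every $\delta>0$, no polynomial-size circuit family does the following for infinitely many $N$: given $N^{k/2-\delta}$ equations on $N$ variables, distinguish a uniformly random secret from uniformly random right-hand sides with success probability $2/3$.

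This standard assumption is supported by statistical-query and sum-of-squares lower bounds [19, 20]. The next two results are proved in Appendix C.

**Theorem 5.3 (Logarithmic versus Any Polynomial).** *Fix $k\ge3$, $q$ and $\eta\in[0,1/2)$. For every large $d$ and every encoder on $\mathbb R^d$ of order $q$, there is a table whose regression function is a depth-$k$ tree, such that:*

*(a) Depth-$k$ CART has excess risk at most $C/n$ once $n\ge C\log d$, where $C=C(k,\eta)$.*

*(b) If $\eta>0$ and Assumption 5.2 holds, then for each $\delta>0$, every efficient pipeline with these encoders and $n\le d^{k/(2q)-\delta}$ samples has excess risk above $\rho^2/4$ for all large $d$.*

*For symmetric encoders, including standard PLE, this holds with $q=1$ and one explicit table for each $d$.*

**Corollary 5.4 (Noisy Gradient Descent).** *Take that explicit table with $\eta=0$. Put any network with a fully connected first layer, initialized i.i.d. centered Gaussian, behind standard PLE. Train it by $t$ steps of noisy population gradient descent as in [10], with step size $\lambda$, clipping radius $R$ and noise level $\tau$. Its square loss is at most $1/4$ with probability at most*
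$$C_k\left(\frac{\lambda R\sqrt t}{\tau\,d^{k/2}}+d^{-k}\right).$$

**(3) What PLE Provides.** The exponent $k/2$ cannot be raised for PLE (proof in Appendix D).

**Theorem 5.5 (PLE Attains the Exponent).** *Let $k,n\ge2$. Consider any table with bounded columns. Fix a standard PLE before sampling, with each open bin having probability at most $1/T$. There is an invariant learner that solves one semidefinite program of size $\mathrm{poly}(n)$, built from the Gram matrix, with the following guarantee. Its expected square loss exceeds that of any convex combination of depth-$k$ trees with leaf values in $[-1,1]$ by at most*
$$C\,2^k\left(\frac1T+\sqrt{\frac{(dT+1)^{k/2}\log n}{n}}\right),$$
*where $C$ is absolute.*

**Proposition 5.6 (Raw Inputs Are Worse).** *Fix $k\ge2$ and $\delta>0$, and let Assumption 5.2 hold at arity $2^k-1$. For all large $d$, there is a table whose regression function is a depth-$k$ tree on one column, on which efficient invariant learners without an encoder have excess risk above $\rho^2/4$ when $n\le d^{(2^k-1)/2-\delta}$.*

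**Remark 5.7.** On the table of Theorem 5.3, ranking columns by marginal predictive value finds the relevant ones, up to duplicates, from $O(\log d)$ samples (Appendix C.1). This is the kind of signal that the selection mechanism of [4] is designed to use. We do not analyze that mechanism here.

## 6 Conclusion

An encoder can break rotational invariance and still leave the downstream learner unable to use the axes efficiently. Under the stated assumptions, quantile PLE lowers the sample exponent for depth-$k$ trees from at least $(2^k-1)/2$ to exactly $k/2$. It does not close the gap to CART, and neither does any frozen encoder of fixed order. We leave open general smooth encoders and encoders that rescale columns by unequal data-dependent factors.

## A Appendix: Bounded-Order Encoders Leave the Axes Hidden

### A.1 Setup and definitions

Let $N=2^r$ and $\mathcal G=\mathbb F_2^r\times\mathbb F_2^2$. A *logical row* has $M$ blocks, each a function $\mathcal G\to\{\pm1\}$. It has $d_0=4NM$ columns, written $x_{v,t}$. The group $G=\mathcal G^M$ translates each block separately: $(gx)_{v,t}=x_{v,t+g_v}$.

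A *realization* is a map $\iota:\{\pm1\}^{d_0}\to\mathbb R^d$ in which each output column is constant or an increasing affine function of one logical column, and every logical column is used. A realization does not change the splits available to CART. It is *balanced* if
$$K(\iota(gx),\iota(gx'))=K(\iota(x),\iota(x'))\qquad\text{for all }g,x,x'.$$

For a symmetric encoder, the identity map padded with constant columns is balanced.

### A.2 Phase 1: A balanced realization exists

We use the following theorem [21, 22]. Let an elementary abelian 2-group act freely on a finite $(B-2)$-connected complex. Let $W$ be a real representation with $\dim W\le B-1$ and no nonzero fixed vector. Then every continuous equivariant map from the complex to $W$ has a zero. Our use of it follows the join method of [23].

**Lemma A.1 (Symmetrization).** *If $\Phi$ has order $q$ and $d\ge M(5d_0)^q$, then a balanced realization exists.*

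*Proof.* **Step 1 (Candidates).** Assign $B=(5d_0)^q$ output columns to each block $v$. Let $X_v$ be the space of tuples $(w_{v,1},\dots,w_{v,B})$ of nonnegative vectors in $\mathbb R^{\mathcal G}$, each with at most one nonzero entry, whose total mass is 1.

This is the join of $B$ copies of the finite set $\mathcal G$, so it is $(B-2)$-connected. The same holds for $X=\prod_vX_v$, on which $G$ acts freely by translation.

Choose a point $c$ in the box of Definition 4.1 and a small $\theta>0$. For $w\in X$, put
$$\iota_w(x)_{v,j}=c_{v,j}+\theta\sum_{t\in\mathcal G}w_{v,j}(t)\,x_{v,t}.$$
Hold unassigned columns at their values in $c$. All these rows lie in the box, and $\iota_{gw}(x)=\iota_w(gx)$.

**Step 2 (Constraints).** Let $F_w(x,x')=K(\iota_w(x),\iota_w(x'))$, which is continuous in $w$. Each output column reads at most one logical column. Hence $F_w$ lies in the span of the monomials
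$$\prod_{i\in A}x_i\prod_{i\in A'}x'_i,\qquad |A\cup A'|\le q.$$
This span has dimension at most $(1+3d_0)^q$. The group acts on it by $(gF)(x,x')=F(gx,gx')$, and $F_{gw}=gF_w$.

**Step 3 (A zero).** Consider the equivariant map
$$w\longmapsto\left(F_w-\frac1{|G|}\sum_g gF_w,\ \ \Big(\sum_jw_{v,j}(t)-\frac1{|\mathcal G|}\Big)_{v,t}\right).$$
Its first component has group average zero. Its second component sums to zero on each block. The target therefore has no nonzero fixed vector, and its dimension is at most $(1+3d_0)^q+d_0<B$.

So the map has a zero $w$. The second component shows that $\iota_w$ uses every logical column. The first shows that $\iota_w$ is balanced. ∎

The realization is the advice in Theorem 5.1. From now on we fix one and describe tables by their logical rows.

### A.3 Phase 2: Secrets that preserve the Gram matrix

Write elements of $\mathcal G$ as $(a,b)$. In a *main row*, each block depends only on $a$. In a *hint row*, each block is constant or has the form
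$$x_{v,(a,b)}=h_v\,(-1)^{\alpha_v\cdot a+\beta_v\cdot b},\qquad\beta_v\ne0.\tag{1}$$

We always draw $\alpha_v$ uniformly and $\beta_v$ uniformly from the three nonzero vectors, independently of everything else. Thus $x_{v,0}=h_v$. Every other column in the block is $h_v$ times an independent sign, whose mean is $-1/3$ if $a=0$ and is $0$ otherwise.

**Lemma A.2 (Hiding).** *Let $\Psi$ be a map on a set of main rows. Suppose that for every two such rows $x,x'$, possibly equal, some $g\in G$ satisfies $\Psi x=gx$ and $\Psi x'=gx'$. Apply $\Psi$ to all main rows of a sample and query, keeping hint rows and labels unchanged. Then the law of every pipeline's prediction is unchanged.*

*Proof.* We check that the Gram matrix is preserved. Main–main entries are preserved by balance. Hint–hint entries are untouched.

For a main row $x$ and a hint row $x'$, choose $g$ with $\Psi x=gx$, and write $g_v=(a_v,b_v)$. Changing $b_v$ does not change $gx$. Since $\beta_v\ne0$, we can choose $b_v$ with $\alpha_v\cdot a_v+\beta_v\cdot b_v=0$. Constant blocks need no adjustment. Now $gx'=x'$, so balance preserves this entry too. ∎

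## B Appendix: Hint Rows Steer CART through Any Tree

### B.1 Setup: stability of greedy splits

For a cell $C$, put $\psi(C)=(\mathbb E[y\mathbf 1_C])^2/\mathbb P(C)$, with $0/0=0$. The *gain* of splitting $C$ on a sign column $z$ is
$$\psi(C\cap\{z=1\})+\psi(C\cap\{z=-1\})-\psi(C)=\mathbb P(C)\,\frac{\operatorname{Cov}(y,z\mid C)^2}{\operatorname{Var}(z\mid C)}.$$
We call the last fraction the *conditional gain*. CART maximizes the empirical gain.

On the convex cone $|a|\le p$, the partial derivatives of $a^2/p$ are bounded by 2 and 1. This gives:

**(Stability)** If the probabilities and label moments of the three cells each change by at most $\delta$, the gain changes by at most $9\delta$.

### B.2 Phase 1: One shape for all trees

Polynomial-size universal trees are known [24]. We include a short construction.

**Lemma B.1.** *There is an explicit binary tree shape $U$ with $2\le L\le4s^2$ leaves that computes any decision tree with at most $s$ leaves, once its nodes are assigned suitable literals or constants and its leaves suitable labels.*

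*Proof.* A *context* is a tree with one distinguished exit leaf. We construct $U_j$ for trees with at most $2^j$ leaves, and $C_j$ for contexts with fewer than $2^j$ non-exit leaves.

Let $U_0$ be a leaf and $C_0$ an exit. To form $U_{j+1}$, replace the exit of $C_j$ by a node with children $U_j,U_j$. To form $C_{j+1}$, replace it by a node with children $U_{j+1},C_j$.

Constants let us skip nodes, and negations let us exchange children. So anything simulated at level $j$ is simulated at level $j+1$. Two cases remain.

- For a tree with more than $2^j$ leaves, cut at a deepest node with more than $2^j$ leaves below it. The outside fits $C_j$, and both children fit $U_j$.
- For a context with at least $2^j$ non-exit leaves, walk toward the exit. Cut at the first node where the side subtrees so far total at least $2^j$ leaves. The parts before and after fit $C_j$, and the side subtree fits $U_{j+1}$.

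The numbers of internal nodes satisfy $u_{j+1}=c_j+2u_j+1$ and $c_{j+1}=2c_j+u_{j+1}+1$. Hence $u_j+c_j=4^j-1$. Take $j=\lceil\log_2s\rceil$. ∎

### B.3 Phase 2: The table

Fix a distribution of $\xi\in\{\pm1\}^s$ and a tree $f^*$ with at most $s$ leaves and labels $\pm1$. Choose a power of two $N$ between $2s+2$ and $8s$. Let $m_\xi:\mathbb F_2^r\to\{\pm1\}$ list all literals of $\xi$ and both constants in a fixed order, padded with constants. By Lemma B.1 there are addresses $a_v$ such that $U$ computes $f^*$ by reading $m_\xi(a_v)$ at node $v$.

Use one block for each internal node of $U$, and one constant *flag* block. Thus $M=L$, and the dimension required by Lemma A.1 is polynomial in $s$. Set $\varepsilon_0=L^{-6}/100$.

**Main rows** have probability $\varepsilon_0$. Block $v$ is $(a,b)\mapsto m_\xi(a+a_v)$, the flag is $+1$, and the label is $f^*(\xi)$.

**Hint rows** have flag $-1$ and blocks of the form (1). The signs $h_v$ are independent. Each selects a child of $v$ with probability proportional to its number of leaves, so the signs trace a path to a uniform leaf of $U$. Let $\hat h_v$ be $h_v$ standardized to mean 0 and variance 1. The label is
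$$y=L^{-2}\sum_{v\text{ on the path}}\hat h_v,$$
rounded to a multiple of $\varepsilon_0$. Since $|\hat h_v|\le\sqrt L$, we have $|y|\le1$.

The law of the hint rows depends only on $s$. Every label is determined by the leaf of $U$ and the flag, hence by a tree with $2L$ leaves. Let $\mathcal P$ be the family of all these tables.

### B.4 Phase 3: Proof of Theorem 5.1

**Step 1 (Gains on hints).** First consider only hint rows, with unrounded labels. Condition on reaching an internal node $u$.

For $w\ne v$, the variable $\hat h_w$ is independent of the pair consisting of $\hat h_v$ and the event of reaching $w$. For $v$ in the subtree of $u$, it follows that
$$\operatorname{Cov}(y,\hat h_v\mid u)=L^{-2}\,\mathbb P(\text{reach }v\mid u).$$
So column $(u,0)$ has conditional gain $L^{-4}$. For a proper descendant $v$, column $(v,0)$ has conditional gain at most $L^{-4}(1-1/L)^2$.

Any other column in such a block has at most one third of the absolute covariance of $(v,0)$, and no smaller variance. Its conditional gain is therefore at most $L^{-4}/9$. Columns in the remaining blocks have gain zero.

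Since $\mathbb P(u)\ge1/L$, column $(u,0)$ wins by a gain margin of at least $L^{-6}$.

**Step 2 (The actual sample).** Mixing in main rows changes each cell probability and moment by at most $2\varepsilon_0$. Rounding adds at most $\varepsilon_0$. By Hoeffding's inequality, sampling adds at most $\varepsilon_0$ on all $O(Ld_0)$ relevant cells, except with probability $O(Ld_0)e^{-n\varepsilon_0^2/2}$.

By stability, each gain moves by at most $36\varepsilon_0<L^{-6}/2$. CART therefore reproduces $U$.

At a leaf of $U$, the hint rows share one label and the main rows share one label. If the leaf is impure, the flag splits it into pure children, so every best split does too. CART ends with at most $2L$ leaves and no training error.

There are $\exp(O(L\log d_0))$ trees of this size with labels from the fixed set of at most $L+2$ values. A union bound over them gives expected error $O(L\log d_0/n)$, plus a constant times the failure probability above. This proves (a).

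**Step 3 (The reduction).** Given examples $(\xi,f^*(\xi))$, build a sample as in B.3, but set every address $a_v$ to zero. Build the query as a main row in the same way. This needs no knowledge of $f^*$ beyond the given labels. Run the pipeline and output the sign of its prediction.

The true main rows are obtained from ours by the single translation $((a_v,0))_v$. By Lemma A.2, our prediction has the same law as on the true table. Main queries have probability $\varepsilon_0$ there, and a wrong sign costs at least 1. Our expected classification error is thus at most $\varepsilon/\varepsilon_0$. This proves (b). ∎

Fixing the sample and random seed gives a hypothesis. Markov's inequality and validation then give the usual PAC guarantee.

## C Appendix: Constant-Depth Lower Bounds

### C.1 Phase 1: The table is easy for CART

Take $M=k$. Let $N$ be the largest power of two with $k(20kN)^q\le d$, so that $N=\Theta(d^{1/q})$. Write $\chi_i(a)=(-1)^{i\cdot a}$. Each row type has probability $1/2$.

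- In a main row, block $v$ is $\sigma_v\chi_{i_v}(a)$. The $i_v$ are uniform distinct nonzero elements of $\mathbb F_2^r$, and the $\sigma_v$ are independent uniform signs.
- In a hint row, the blocks have the form (1), with independent $h_v$ of mean $\gamma=1/(2k)$.

For both types the label is $f(x)=\prod_vx_{v,0}$, flipped independently with probability $\eta$. The regression function is $\rho f$.

*Proof of Theorem 5.3(a).* Noise multiplies all gains by $\rho^2$, so we compute with $f$.

Consider a node that fixes $x_{v,0}$ for $v\in A$, and put $m=k-|A|\ge1$. The node has probability at least $2^{-k-1}$. Its likelihood ratio between the two row types lies in $[(1-\gamma)^k,(1+\gamma)^k]\subset[1/2,2]$. Hence hint rows have conditional probability $\pi\in[1/3,2/3]$. Up to sign, $f=\prod_{v\notin A}x_{v,0}$ on this node.

**Case $m\ge2$.** On main rows, $f$ is uniform and independent of any single block. For $v\notin A$, this gives
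$$\operatorname{Cov}(f,x_{v,0})=\pi\gamma^{m-1}(1-\pi\gamma^2).$$
These columns share a conditional gain $g^*\ge(15/16)^2\pi^2\gamma^{2m-2}$.

For $v\notin A$ and $b\ne0$, column $(v,(0,b))$ has $-1/3$ times this covariance and larger variance. Its conditional gain is at most $g^*/9$.

Every remaining column is independent of $f$ given the row type. Its conditional gain is at most
$$\operatorname{Var}(\mathbb E[f\mid\text{type}])=\pi(1-\pi)\gamma^{2m}\le g^*/2.$$

**Case $m=1$.** The last relevant column determines $f$. Let $z$ be any other column. On hint rows, the prior odds of $f$ lie in $[3/5,5/3]$, and observing $z$ changes them by a factor of at most 2. Thus $\operatorname{Var}(f\mid z,\text{hint})\ge2/3$. The conditional gain of $z$ falls short of the maximum by at least $2\pi/3\ge2/9$.

In both cases, the unused relevant columns win by a margin depending only on $k$ and $\eta$. There are at most $3^k$ such nodes. By stability and Hoeffding's inequality, CART finds the partition by the $k$ relevant columns except with probability $Cde^{-cn}$. Estimating the means of these $2^k$ fixed cells costs $O_k(1/n)$. ∎

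### C.2 Phase 2: The table is hard for pipelines

Let $\omega$ be a sign vector indexed by the $N-1$ nonzero elements of $\mathbb F_2^r$. Let $\Psi_\omega$ multiply block $v$ of a main row by $\omega_{i_v}$.

This map satisfies the hypothesis of Lemma A.2. Two nonzero indices $i,i'$ are equal or linearly independent over $\mathbb F_2$. So some $a$ has $\chi_i(a)=\omega_i$ and $\chi_{i'}(a)=\omega_{i'}$, and translation by $a$ acts on both blocks as required.

*Proof of Theorem 5.3(b).* Suppose the excess risk is at most $\rho^2/4$. On main queries we then have $\mathbb E(\hat y-\rho f)^2\le\rho^2/2$. Expanding the square gives $\mathbb E[\hat yy]=\rho\,\mathbb E[\hat yf]\ge\rho^2/4$.

Convert an equation with indices $(i_1,\dots,i_k)$ and right-hand side $u$ into a main row with fresh signs $\sigma_v$ and label $u\prod_v\sigma_v$. Build $n$ training rows, each a converted equation or a fresh hint row with equal probability. Convert one more equation into the query.

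If the equations have secret $\omega$, applying $\Psi_\omega$ produces exactly a sample from our table and a main query. By Lemma A.2, $\mathbb E[\hat yy]\ge\rho^2/4$. If the right-hand sides are uniform, then $\mathbb E[\hat yy]=0$.

Averaging over $O(\rho^{-4})$ fresh batches distinguishes the two cases with $O_\eta(n)$ equations. Since $N=\Theta(d^{1/q})$, success for infinitely many $d$ contradicts Assumption 5.2. ∎

*Proof of Corollary 5.4.* We use [10, Theorem 3.1]. Suppose training is equivariant under a compact group that preserves the input law and a function $f_0$. Then
$$\mathbb P\big(\text{loss}\le\|f-f_0\|^2-\varepsilon\big)\le\frac{\lambda R\sqrt{t\,\mathcal C}}{2\tau}+\frac{\mathcal C}{\varepsilon},\qquad \mathcal C=\sup_{\|\varphi\|=1}\mathbb E_g\langle(f-f_0)\circ g,\varphi\rangle^2,$$
with norms in $L^2$ of the input law.

The maps $\Psi_\omega$, extended by the identity on hint rows, preserve the input law and the Gram matrix. PLE is injective on these rows. So the maps extend to an orthogonal group action on the encoded space, under which training is equivariant.

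Take $f_0=f\mathbf 1_{\rm hint}$, so that $\|f-f_0\|^2=1/2$. Let $E_S$ be the event of a main row with index set $S$. On $E_S$, the map $\Psi_\omega$ multiplies $f$ by $\prod_{i\in S}\omega_i$. Orthogonality of these characters and Cauchy–Schwarz give
$$\mathcal C=\sup_{\|\varphi\|=1}\sum_S\big(\mathbb E[f\varphi\mathbf 1_{E_S}]\big)^2\le\max_S\mathbb P(E_S)=O_k(d^{-k}).$$
Set $\varepsilon=1/4$. ∎

*Proof of Proposition 5.6.* Let $N$ be the largest power of two with $N\le d$. Use rows $x=\sum_{v=1}^{2^k-1}\sigma_v\chi_{i_v}\in\mathbb R^N$, with signs and indices drawn as above, padded with zeros. The label is $\prod_v\sigma_v$, flipped with probability $\eta$.

The column $x(0)=\sum_v\sigma_v$ takes $2^k$ values and determines the product. So the regression function is a depth-$k$ tree on that column.

The linear map sending $\chi_i$ to $\omega_i\chi_i$ and fixing $\chi_0$ is orthogonal. The reduction for Theorem 5.3(b) therefore applies at arity $2^k-1$, without hint rows. ∎

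## D Appendix: PLE Attains the Exponent $k/2$

### D.1 Setup: a basis-free relaxation

Let $V,W\subset\mathbb R^m$ be subspaces of dimensions $D_1,D_2\ge1$. Consider polynomials in $f\in V$ and $g,h\in W$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most 4 such that:

- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}P^2\ge0$ whenever $\deg P\le2$;
- $\tilde{\mathbb E}[(1-e^2)P^2]\ge0$ whenever $\deg P\le1$ and $e$ is one of $f_i,g_i,h_i$.

Let $\mathcal K$ be the set of vectors $(\tilde{\mathbb E}[f_ig_ih_i])_{i\le m}$. It is convex and symmetric. It contains every entrywise product $fgh$ whose factors are bounded by 1.

We use two published facts. Below, the $\epsilon_i$ are independent uniform signs.

**Optimal design [25].** If $z_1,\dots,z_m$ span $\mathbb R^p$, some probability vector $w$ satisfies $z_i^\top(\sum_jw_jz_jz_j^\top)^{-1}z_i\le p$ for all $i$.

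**Matrix Khintchine [26, Theorem 4.1.1].** For $p\times p'$ matrices $B_i$,
$$\mathbb E\Big\|\sum_i\epsilon_iB_i\Big\|\le\sqrt{2\nu\log(p+p')},\qquad \nu=\max\Big\{\Big\|\sum_i B_iB_i^\top\Big\|,\Big\|\sum_i B_i^\top B_i\Big\|\Big\}.$$

### D.2 Phase 1: Complexity of the relaxation

**Lemma D.1.** *With $\Lambda=\log(2m^2)$,*
$$\mathbb E\sup_{F\in\mathcal K}\sum_i\epsilon_iF_i\le\sqrt{m\big(2D_1+91\,D_2\sqrt{D_1}\,\Lambda\big)}.$$

*Proof.* **Step 1 (Coordinates).** For each subspace, average an optimal design with the uniform weights, and choose an orthonormal basis for the resulting weighted inner product. This gives $f_i=\langle a,u_i\rangle$, $g_i=\langle b,v_i\rangle$ and $h_i=\langle c,v_i\rangle$, where
$$\|u_i\|^2\le2D_1,\quad\|v_i\|^2\le2D_2,\quad\sum_iu_iu_i^\top\preceq2mI,\quad\sum_iv_iv_i^\top\preceq2mI.$$
Also $\|a\|^2$ is a convex combination of the $f_i^2$, and likewise for $b$ and $c$. The constraints imply that the pseudo-expectations of $\|a\|^2,\|b\|^2,\|c\|^2,\|b\|^4,\|c\|^4$ and $g_i^2h_i^2$ are all at most 1.

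**Step 2 (Squaring and decoupling).** Cauchy–Schwarz for $\tilde{\mathbb E}$ gives
$$\Big(\sum_i\epsilon_iF_i\Big)^2\le\tilde{\mathbb E}\Big\|\sum_i\epsilon_ig_ih_iu_i\Big\|^2\le2D_1m+\sum_{i\ne j}\epsilon_i\epsilon_jA_{ij},$$
where $A_{ij}=\langle u_i,u_j\rangle\,\tilde{\mathbb E}[g_ih_ig_jh_j]$. For an independent copy $\epsilon'$,
$$\mathbb E\sup_{\tilde{\mathbb E}}\sum_{i\ne j}\epsilon_i\epsilon_jA_{ij}\le4\,\mathbb E\sup_{\tilde{\mathbb E}}\sum_{i,j}\epsilon_i\epsilon'_jA_{ij}.\tag{2}$$

To see this, write the left sum as four times the average, over subsets $J$, of its part with $i\in J$ and $j\notin J$. Move the average outside the supremum, and replace $\epsilon_j$ by $\epsilon'_j$ off $J$. The missing terms have conditional mean zero, so Jensen's inequality allows us to add them.

**Step 3 (A variance bound).** Fix $\epsilon'$ and define
$$H_i=\sum_j\epsilon'_j\langle u_i,u_j\rangle v_jv_j^\top,\qquad O_i=v_iv_i^\top\otimes H_i,\qquad Z=\sum_j\epsilon'_j(u_j\otimes v_j)v_j^\top.$$
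The sum on the right of (2) equals $\tilde{\mathbb E}[(b\otimes b)^\top(\sum_i\epsilon_iO_i)(c\otimes c)]$. Moreover, $H_i=(u_i^\top\otimes I)Z$.

Put $S=\sum_iO_i^2$ and $\nu=4D_2m\|Z\|^2$. The constraint on $g_i^2$ gives
$$\tilde{\mathbb E}\big[(b\otimes b)^\top S(b\otimes b)\big]=\sum_i\|v_i\|^2\,\tilde{\mathbb E}\big[g_i^2\|H_ib\|^2\big]\le2D_2\sum_i\tilde{\mathbb E}\|H_ib\|^2\le\nu.$$
The same holds for $c$. If $\nu=0$, the sum vanishes, so assume $\nu>0$.

**Step 4 (Reweighting).** Let $\Gamma=I+S/\nu$ and $B_i=\Gamma^{-1/2}O_i\Gamma^{-1/2}$. Since $\Gamma^{-1}\preceq I$,
$$\sum_iB_i^2\preceq\Gamma^{-1/2}S\,\Gamma^{-1/2}\preceq\nu I.$$
By Step 3, $\tilde{\mathbb E}\|\Gamma^{1/2}(b\otimes b)\|^2\le2$, and likewise for $c$. So the supremum on the right of (2) is at most $2\|\sum_i\epsilon_iB_i\|$. Its mean over $\epsilon$ is at most
$$2\sqrt{2\nu\Lambda}=4\sqrt{2D_2m\Lambda}\,\|Z\|.$$

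Both matrix variances of $Z$ are at most $8D_1D_2m$, so $\mathbb E\|Z\|\le4\sqrt{D_1D_2m\Lambda}$. The right side of (2) is therefore at most $64\sqrt2\,D_2\sqrt{D_1}\,m\Lambda$. Jensen's inequality completes the proof. ∎

### D.3 Phase 2: Proof of Theorem 5.5

**Step 1 (The learner).** Put $\ell=\lceil n/2\rceil$ and $m=2\ell$. List $\ell$ labeled rows first. After them, list $\ell-1$ further rows and the query in random order, without labels.

Let $V_j\subset\mathbb R^m$ consist of the evaluations of polynomials of degree at most $j$ at the encoded rows $z_i$. It is the column space of the matrix $\big((1+\langle z_i,z_{i'}\rangle)^j\big)$, and its dimension is at most $(dT+1)^j$.

Write $k=2r+e$ with $e\in\{0,1\}$, and take $V=V_e$ and $W=V_r$. Minimize the average square loss on the labeled half, to accuracy $1/n$, over
$$\mathcal K'=2^k\mathcal K\cap[-1,1]^m.$$
Output the query's coordinate.

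This procedure uses only the Gram matrix and labels, so it is invariant. It is a semidefinite program of size $\mathrm{poly}(n)$. Its feasible set is bounded, and the uniform distribution on a small cube gives a strictly feasible point. For rational data, the inner and outer radii have polynomial bit length, so the ellipsoid method runs in polynomial time.

**Step 2 (Approximation).** In a tree, replace each test $\mathbf 1[x_j>\theta]$ by the PLE coordinate whose bin $[b_{t-1},b_t)$ contains $\theta$. If there is no such bin, the test is constant. A test and its replacement differ only on one open bin.

The resulting function takes values in $[-1,1]$ and differs from the tree with probability at most $2^k/T$. It is a combination, with coefficients in $[-1,1]$, of at most $2^k$ products. Each product has at most $k$ factors, which are affine in $z$ and lie in $[0,1]$.

Grouping the factors into sets of sizes at most $e,r,r$ shows that its evaluation vector lies in $\mathcal K'$. The same holds for convex combinations of trees, at an added expected loss of $O(2^k/T)$.

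**Step 3 (Estimation).** By exchangeability, the expected query loss equals the expected average loss on the second half. The set $\mathcal K'$ is equivariant under permutations of the rows.

Randomly swap rows $i$ and $\ell+i$, and apply the contraction inequality to the 4-Lipschitz loss. The expected supremum over $\mathcal K'$ of the difference between the two half-sample losses is then at most
$$\frac8\ell\,\mathbb E\sup_{F\in\mathcal K'}\sum_{i\le m}\epsilon_iF_i.$$
Both $D_1$ and $D_2\sqrt{D_1}$ are at most $(dT+1)^{k/2}$. Lemma D.1 and Step 2 now give the stated bound. ∎
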